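# A Short Convergence Proof for Differentially Private Push-Sum SGD with Partial Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** PartPSP, proposed by Zhou, Xue and Chen, is a decentralized method in which nodes keep part of their parameters local and exchange the rest with Laplace noise. Their main theorem gives it an $O(1/\sqrt T)$ rate on non-convex objectives. We give a short, self-contained proof. The global gradient is the same at every node, so it cancels from the disagreement dynamics. Triangle inequalities in one norm, taken over nodes, time and randomness together, then bound the disagreement without any gradient term. One descent inequality, applied to each parameter block, finishes the proof. The resulting bound is explicit, holds for every horizon under weaker step-size conditions, and reduces the noise term from order $T^{-1/2}$ to $T^{-3/2}$.

## I. Introduction

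The Perturbed Push-Sum protocol [3] lets the nodes of a directed, time-varying network track a moving average. It has been combined with non-convex stochastic gradient descent [4] and with models split into shared and personal parts [6], following [5]. Zhou, Xue and Chen [1] add Laplace noise to obtain the protocol DPPS and build the algorithm PartPSP on it. Their main result is the convergence theorem [1, Theorem 2]. Its proof takes four lemmas and thirty numbered displays, on top of a consensus estimate imported from [4]. We know of no other proof of it.

A later version [2] of that paper states a different theorem. It allows column-stochastic weights and clipping bias, but it assumes joint smoothness, changes the algorithm, and has a bound that depends on the clipping threshold. It therefore does not contain the theorem of [1]. We have compared with its statements, not its appendix.

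Two difficulties account for most of the length in [1]. The first is coupling. The gradient norms are bounded in terms of the disagreement between nodes, and the disagreement is bounded in terms of the gradient norms. Solving this system requires an auxiliary constant and an extra step-size restriction.

The second is that a single round need not reduce disagreement. In [1] this leads to squaring an unrolled recursion with five terms and rearranging the resulting double sums. Analyses of related algorithms use recursions over windows [7], [8] or construct a time-varying Lyapunov norm [9].

We avoid the first difficulty by subtracting the global gradient before estimating anything. We avoid the second by measuring whole trajectories, so that the recursion is never squared. The tools are known individually. Centering the gradients across nodes appears in Yu, Jin and Yang [10, Lemma 2]. Trajectory norms come from the small-gain analysis of Nedić, Olshevsky and Shi [11]. The descent inequality is the usual one for biased gradients, as in Ajalloeian and Stich [12, Lemma 2]. Our contribution is the proof obtained by combining them.

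- We prove the convergence theorem from one consensus estimate and one descent inequality. No lemma of [1] or [4] is used, and the mixing estimate is proved as well.
- We obtain a stronger bound. In particular, the rate of [1] survives a noise rate $\sqrt T$ times larger.
- We derive the sensitivity bound and privacy theorem of [1] from the same mixing estimate in a few lines.

Section II fixes the setting, Section III recalls the algorithms, Section IV states the guarantees, and Section V concludes. Appendix A contains the convergence proof. Appendix B, which that proof does not need, examines a sampling convention implicit in [1].

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $s_i^{(t)}\in\mathbb R^{d_s}$, $l_i^{(t)}$ | shared and local parameters of node $i$ |
| $\bar s^{(t)}$, $\mathbf L^{(t)}$ | mean of the $s_i^{(t)}$, and the list of all $l_i^{(t)}$ |
| $e_i^{(t)}$ | disagreement $s_i^{(t)}-\bar s^{(t)}$ |
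| $x^{(t)}$ | matrix with rows $x_1^{(t)},\dots,x_N^{(t)}$ |
| $J$ | $N\times N$ matrix with all entries $1/N$ |
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_{\rm op}$ | Euclidean or Frobenius norm, and spectral norm |

## II. Preliminaries

### A. Network Settings

There are $N\ge2$ nodes, connected in round $t$ by a directed graph $\mathcal G^{(t)}$.

**Assumption 1.** *Every node always has a self-loop, and the union of any $B$ consecutive graphs is strongly connected.*

**Definition 1.** *The weight matrix $W^{(t)}$ is doubly stochastic, and $w_{ij}^{(t)}>0$ exactly when $\mathcal G^{(t)}$ has a link from $j$ to $i$.*

Put $\Phi(t,k)=W^{(t-1)}\cdots W^{(k)}$ and $\Phi(k,k)=I$. The hypotheses of [1, Theorem 2] involve mixing constants $C>0$ and $q\in(0,1)$. Throughout, we require only that they satisfy

$$\|\Phi(t,k)-J\|_{\rm op}\le Cq^{t-k}\qquad(t\ge k\ge0),\tag{1}$$

and we write $K=C/(1-q)$. The consensus inequality that defines $C$ and $q$ in [1] implies (1): apply it to an input at a single time, square, and sum over nodes.

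Such constants exist under the usual lower bound on the weights, which is tacit in [1] and explicit in [2]. The proof is Doeblin's classical argument (compare [14]).

**Lemma 1 (Mixing).** *Under Assumption 1 and Definition 1, suppose all positive weights are at least $\eta\in(0,1)$. Put $M=(N-1)B$ and $\theta=\eta^M$. Then (1) holds with $C=1/(1-\theta)$ and $q=(1-\theta)^{1/M}$.*

*Proof.* As $t$ increases, the support of a column of $\Phi(t,k)$ never shrinks, because of the self-loops. By connectivity it gains a node every $B$ rounds until it is full. So all entries of $\Phi(k+M,k)$ are positive, and hence at least $\theta$. Thus $\Phi(k+M,k)=\theta J+(1-\theta)P$ with $P$ doubly stochastic.

Doubly stochastic matrices $U,V$ satisfy $\|U-J\|_{\rm op}=\|U(I-J)\|_{\rm op}\le1$ and $UV-J=(U-J)(V-J)$. Cutting $\Phi(t,k)$ into blocks of length $M$ therefore gives $\|\Phi(t,k)-J\|_{\rm op}\le(1-\theta)^{\lfloor(t-k)/M\rfloor}\le Cq^{t-k}$. ∎

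### B. Security Model

We use the form of differential privacy [13] adopted in [1]. A query is a list of distinct nodes, and its answer is the list of their outgoing vectors in the current round.

**Definition 2.** *A randomized answer $\mathcal M$ is $\varepsilon$-differentially private if $\Pr[\mathcal M(Q)\in\mathcal A]\le e^\varepsilon\Pr[\mathcal M(Q')\in\mathcal A]$ for all measurable $\mathcal A$ and all queries $Q,Q'$ of equal length that differ in one position.*

The probability is over the current noise, with the network state fixed. This notion compares nodes within one round. It is not sample-level privacy of the whole transcript.

### C. Optimization Problem

**Problem 1.** *Minimize $F(s,\mathbf L)=\frac1N\sum_iF_i(s,l_i)$, where $F_i(s,l)=\mathbb E_\xi F_i(s,l;\xi)$ and $\inf F>-\infty$.*

Let $\nabla_s^cF_i(s,l;\xi)$ be the shared stochastic gradient clipped to $\ell_1$ norm at most $\mathfrak C$, and let $\nabla_s^cF_i(s,l)$ be its mean. The next two assumptions are those of [1].

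**Assumption 2 (Smoothness).** *Each $F_i$ is continuously differentiable, and:*

- *(a) $\nabla_lF_i$ is $L_l$-Lipschitz in $l$;*
- *(b) $\nabla_lF_i$ is $L_{ls}$-Lipschitz in $s$;*
- *(c) $\nabla_sF_i$ is $L_s$-Lipschitz in $s$;*
- *(d) $\|\nabla_sF_i(s,l)-\nabla_s^cF_i(s',l)\|\le L_{sc}\|s-s'\|$.*

Taking $s=s'$ in (d) gives $\nabla_s^cF_i=\nabla_sF_i$, so we drop the superscript on mean gradients.

**Assumption 3 (Bounded Variance).** *For all $i$, $s$, $l$ and $\mathbf L$:*

- *(a) $\nabla_s^cF_i(s,l;\xi)$ has variance at most $\sigma_s^2$;*
- *(b) $\nabla_lF_i(s,l;\xi)$ has mean $\nabla_lF_i(s,l)$ and variance at most $\sigma_l^2$;*
- *(c) $\|\nabla_sF_i(s,l_i)-\nabla_sF(s,\mathbf L)\|\le\sigma_g$.*

## III. Methodology

### A. DPPS Protocol

Doubly stochastic weights keep all Push-Sum normalizers equal to one. Hence the corrected parameters $y_i^{(t)}$ of [1] equal $s_i^{(t)}$. For perturbations $\varepsilon_i^{(t)}$ and a noise rate $\gamma_n$, DPPS becomes

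$$s^{(t+1/2)}=s^{(t)}+\varepsilon^{(t)},\qquad s^{(t+1)}=W^{(t)}\big(s^{(t+1/2)}+\gamma_nn^{(t)}\big).\tag{2}$$

Given everything computed earlier, the entries of $n^{(t)}$ are independent with law $\mathrm{Lap}(0,S^{(t)}/b)$, where $b>0$ is the privacy parameter.

### B. Sensitivity Estimation

The protocol sets $S^{(t)}=\max_iS_i^{(t)}$, where for constants $C'>0$ and $\lambda\in(0,1)$,

$$S_i^{(t)}=2C'\Big(\lambda^t\|s_i^{(0)}\|_1+\sum_{k\le t}\lambda^{t-k}\|\varepsilon_i^{(k)}\|_1+\gamma_n\sum_{k<t}\lambda^{t-k}\|n_i^{(k)}\|_1\Big).\tag{3}$$

**Lemma 2 (Sensitivity).** *With $C'=NC$ and $\lambda=q$, we have $\|s_i^{(t+1/2)}-s_j^{(t+1/2)}\|_1\le S^{(t)}$ for all $i,j,t$.*

*Proof.* Unrolling (2) gives

$$s^{(t+1/2)}=\Phi(t,0)s^{(0)}+\sum_{k\le t}\Phi(t,k)\varepsilon^{(k)}+\gamma_n\sum_{k<t}\Phi(t,k)n^{(k)}.$$

By (1), any two entries of $\Phi(t,k)$ differ by at most $2Cq^{t-k}$. So rows $i$ and $j$ differ in $\ell_1$ norm by at most $\frac1N\sum_mS_m^{(t)}\le S^{(t)}$. ∎

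### C. PartPSP Algorithm

PartPSP starts from fixed parameters. In round $t$, each node $i$ does the following.

1. It samples a local gradient $g_{i,l}^{(t)}$ at $(s_i^{(t)},l_i^{(t)})$ and sets $l_i^{(t+1)}=l_i^{(t)}-\gamma_lg_{i,l}^{(t)}$.
2. It samples a clipped shared gradient $g_{i,s}^{(t)}$ at $(s_i^{(t)},l_i^{(t+1)})$.
3. It runs (2) with $\varepsilon_i^{(t)}=-\gamma_sg_{i,s}^{(t)}$.

**Sampling convention.** Conditionally on all preceding steps, each sampled gradient has the mean and variance bound that it has at a fixed point.

The proof of [1, Lemma 4] uses this convention in its terms (a1), (a2), (b2) and (b3). It is automatic when steps 1 and 2 draw fresh batches. The pseudocode of [1] writes one batch for both steps, and Appendix B treats that reading.

## IV. Theoretical Guarantees

### A. Security Guarantee

**Theorem 1** ([1, Theorem 1]). *With the constants of Lemma 2 and $\gamma_n>0$, each round of DPPS is $(b/\gamma_n)$-differentially private.*

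*Proof.* By Lemma 2, the noiseless answers to $Q$ and $Q'$ are within $\ell_1$ distance $S^{(t)}$. If $S^{(t)}=0$, they coincide. Otherwise the added noise has density proportional to $\exp(-b\|z\|_1/(\gamma_nS^{(t)}))$. A shift of $\ell_1$ length at most $S^{(t)}$ changes this density by a factor of at most $e^{b/\gamma_n}$. ∎

### B. Convergence Guarantee

**Definition 3.** *The stationarity measures of [1], which follow [6], are*

$$\Delta_l^{(t)}=\frac1N\sum_i\mathbb E\|\nabla_lF_i(s_i^{(t)},l_i^{(t)})\|^2,\qquad\Delta_s^{(t)}=\mathbb E\|\nabla_sF(\bar s^{(t)},\mathbf L^{(t+1)})\|^2.$$

*Their averages over $0\le t<T$ are $\bar\Delta_l$ and $\bar\Delta_s$.*

In [1] it is assumed that $S^{(t)}\le S$ always. The following weaker condition suffices.

**Assumption 4.** *$\mathbb E[(S^{(t)})^2]\le S^2$ for all $t$.*

Write

$$D=F(\bar s^{(0)},\mathbf L^{(0)})-\inf F,\qquad\rho^2=\frac1N\sum_i\|e_i^{(0)}\|^2,\qquad\nu^2=\frac{2d_sS^2}{b^2}.$$

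Since $\mathrm{Lap}(0,\beta)$ has variance $2\beta^2$, Assumption 4 gives $\mathbb E\|n_i^{(t)}\|^2\le\nu^2$.

**Theorem 2.** *Consider PartPSP under Assumptions 1–4, with weights satisfying Definition 1 and (1). Let $\gamma_n\ge0$, and let $\gamma_l,\gamma_s>0$ satisfy*

$$\gamma_lL_l\le1,\qquad\gamma_sL_s\le1,\qquad2\gamma_sKL_{sc}\le1.\tag{4}$$

*Put $R=2K\big(\rho/\sqrt T+\gamma_s(\sigma_s+\sigma_g)+\gamma_n\nu\big)$. Then for every $T\ge1$,*

$$\frac{\gamma_l}2\bar\Delta_l+\gamma_s\bar\Delta_s\le\frac{2D}T+L_l\gamma_l^2\sigma_l^2+L_s(\gamma_s^2\sigma_s^2+\gamma_n^2\nu^2)+(2\gamma_lL_{ls}^2+\gamma_sL_{sc}^2)R^2.\tag{5}$$

*In particular, if $\gamma_l,\gamma_s=\Theta(T^{-1/2})$, then*

$$\bar\Delta_l+\bar\Delta_s=O\!\left(\frac{D+\sigma_l^2+\sigma_s^2}{\sqrt T}+\frac{\rho^2+\sigma_g^2}T+\gamma_n^2\sqrt T\,\frac{d_sS^2}{b^2}\right).\tag{6}$$

*The implied constant depends only on $K$, the smoothness constants, and the constants in $\Theta$.*

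The proof is in Appendix A.

**Remark 1 (The original statement).** Theorem 2 of [1] assumes

$$\gamma_l<\frac1{1+L_l},\qquad\gamma_s<\min\Big\{\frac{1-q}{2\sqrt{15}\,CL_{sc}},\ \frac1{16L_s+8A}\Big\},\qquad\gamma_n<\frac{\gamma_s}2,$$

where $A\ge0$ is an auxiliary constant. These conditions imply (4). It takes $\gamma_n=O(1/T)$ and learning rates of order $T^{-1/2}$. The last step of its proof needs this order to be exact and $F$ to be bounded below, as we have stated. Its conclusion is

$$\bar\Delta_l+\bar\Delta_s=O\!\left(\frac{1+d_sS^2/b^2+\sigma_l^2+\sigma_s^2+\sigma_g^2}{\sqrt T}\right).$$

This follows from (6), even for $\gamma_n=O(T^{-1/2})$. For $\gamma_n=O(1/T)$, the noise term in (6) is only $O(d_sS^2/(b^2T^{3/2}))$. As in [1], no implied constant depends on the clipping threshold.

## V. Conclusion

Once the global gradient is subtracted, the disagreement in PartPSP can be bounded independently of the progress of the optimization. Convergence then reduces to two inexact gradient steps per round. The argument also shows that heterogeneity and initial disagreement contribute only at order $1/T$.

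## Appendix A. Proof of Theorem 2

### A. Lemmas for PartPSP

For an array of random vectors $x=(x_i^{(t)})$, define the norm

$$\|x\|_T=\Big(\frac1{NT}\sum_{t=0}^{T-1}\sum_{i=1}^N\mathbb E\|x_i^{(t)}\|^2\Big)^{1/2}.$$

All iterates are square integrable by induction, since shared gradients are bounded, $\nabla_lF_i$ grows at most linearly, and all noise has finite variance. Hence every expectation below is finite. Denote the global gradient and the shared sampling error by

$$h^{(t)}=\nabla_sF(\bar s^{(t)},\mathbf L^{(t+1)}),\qquad z_i^{(t)}=g_{i,s}^{(t)}-\nabla_sF_i(s_i^{(t)},l_i^{(t+1)}).$$

**Lemma 3 (Consensus).** *Under the hypotheses of Theorem 2, $\|e\|_T\le R$.*

*Proof.* Put $r_i^{(t)}=\gamma_nn_i^{(t)}-\gamma_s(g_{i,s}^{(t)}-h^{(t)})$. Node $i$ sends $e_i^{(t)}+r_i^{(t)}$ plus the vector $\bar s^{(t)}-\gamma_sh^{(t)}$, which is common to all nodes. The matrix $(I-J)W^{(t)}=W^{(t)}-J$ annihilates this common part, so

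$$e^{(t+1)}=(W^{(t)}-J)(e^{(t)}+r^{(t)}).$$

Unrolling and using (1) gives $\|e^{(t)}\|\le Cq^t\|e^{(0)}\|+C\sum_{j=1}^tq^j\|r^{(t-j)}\|$. Delaying an array by $j$ rounds, with zeros inserted at the start, does not increase $\|\cdot\|_T$. The triangle inequality and $\sum_{j\ge0}Cq^j=K$ therefore give

$$\|e\|_T\le K\big(\rho/\sqrt T+\|r\|_T\big).\tag{7}$$

Now pass from $g_{i,s}^{(t)}$ to $\nabla_sF_i(s_i^{(t)},l_i^{(t+1)})$, then to $\nabla_sF(s_i^{(t)},\mathbf L^{(t+1)})$, and then to $h^{(t)}$. Assumptions 3(a), 3(c) and 2(d) bound these three differences, giving

$$\|r\|_T\le\gamma_n\nu+\gamma_s\big(\sigma_s+\sigma_g+L_{sc}\|e\|_T\big).\tag{8}$$

By (4), substituting (8) into (7) yields $\|e\|_T\le\frac12R+\frac12\|e\|_T$. ∎

**Lemma 4 (Descent).** *If $\nabla f$ is $L$-Lipschitz, $\gamma>0$ and $\gamma L\le1$, then for all $x,v,\zeta$,*

$$2[f(x)-f(x-\gamma v+\zeta)]\ge\gamma\|\nabla f(x)\|^2-\gamma\|v-\nabla f(x)\|^2-L\|\zeta\|^2-2\langle\nabla f(x)-\gamma Lv,\zeta\rangle.$$

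*Proof.* Put $a=\nabla f(x)$. By smoothness, the left side is at least $2\langle a,\gamma v-\zeta\rangle-L\|\gamma v-\zeta\|^2$. Expand this, and use $L\gamma^2\le\gamma$ and $2\langle a,v\rangle-\|v\|^2=\|a\|^2-\|v-a\|^2$. ∎

### B. Main Proof of Theorem 2

Let $\Xi_t=\frac1N\sum_i\mathbb E\|e_i^{(t)}\|^2$. We apply Lemma 4 to each half of round $t$. In both cases $f$, $x$ and $v$ are determined by the preceding steps, and $\zeta$ has conditional mean zero. So the inner product vanishes in expectation.

*Local step.* Take

$$f=F_i(\bar s^{(t)},\cdot),\quad x=l_i^{(t)},\quad v=\nabla_lF_i(s_i^{(t)},l_i^{(t)}),\quad\zeta=\gamma_l(v-g_{i,l}^{(t)}).$$

Then $x-\gamma_lv+\zeta=l_i^{(t+1)}$, $\|v-\nabla f(x)\|\le L_{ls}\|e_i^{(t)}\|$, and $\mathbb E\|\zeta\|^2\le\gamma_l^2\sigma_l^2$. Use $\|\nabla f(x)\|^2\ge\frac12\|v\|^2-\|v-\nabla f(x)\|^2$ and average over $i$:

$$2\,\mathbb E\big[F(\bar s^{(t)},\mathbf L^{(t)})-F(\bar s^{(t)},\mathbf L^{(t+1)})\big]\ge\frac{\gamma_l}2\Delta_l^{(t)}-2\gamma_lL_{ls}^2\Xi_t-L_l\gamma_l^2\sigma_l^2.\tag{9}$$

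*Shared step.* Take

$$f=F(\cdot,\mathbf L^{(t+1)}),\quad x=\bar s^{(t)},\quad v=\frac1N\sum_i\nabla_sF_i(s_i^{(t)},l_i^{(t+1)}),\quad\zeta=\frac1N\sum_i\big(\gamma_nn_i^{(t)}-\gamma_sz_i^{(t)}\big).$$

Mixing preserves averages, so $x-\gamma_sv+\zeta=\bar s^{(t+1)}$. Jensen's inequality gives $\mathbb E\|v-\nabla f(x)\|^2\le L_{sc}^2\Xi_t$. Since $n^{(t)}$ is centered given $z^{(t)}$, it also gives $\mathbb E\|\zeta\|^2\le\gamma_s^2\sigma_s^2+\gamma_n^2\nu^2$. Hence

$$2\,\mathbb E\big[F(\bar s^{(t)},\mathbf L^{(t+1)})-F(\bar s^{(t+1)},\mathbf L^{(t+1)})\big]\ge\gamma_s\Delta_s^{(t)}-\gamma_sL_{sc}^2\Xi_t-L_s(\gamma_s^2\sigma_s^2+\gamma_n^2\nu^2).\tag{10}$$

Add (9) and (10) and average over $0\le t<T$. The left side telescopes to at most $2D/T$. The average of $\Xi_t$ is $\|e\|_T^2$, which is at most $R^2$ by Lemma 3. This proves (5).

For (6), divide by $\min\{\gamma_l/2,\gamma_s\}=\Theta(T^{-1/2})$ and use $R^2=O\big((\rho^2+\sigma_s^2+\sigma_g^2)/T+\gamma_n^2\nu^2\big)$. ∎

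## Appendix B. Additional Results on Batch Reuse

Suppose steps 1 and 2 use the same batch. Then $l_i^{(t+1)}$ depends on that batch, and the sampling convention can fail. This kind of bias is discussed by Xu and Yin [15]. We show that the convention cannot simply be dropped, and that samplewise smoothness can replace it.

### A. A Counterexample Without the Convention

Let $s$ and $l$ be scalars, put $\gamma=\gamma_l$ and $\mathfrak C=2$, and let $\xi=(\omega,\tau)$ consist of two independent uniform signs. Give every node the loss

$$F_i(s,l;\xi)=\sin s-\gamma\omega\sin\frac s\gamma\cos\frac{\pi l}\gamma+\frac\tau2\Big(l-\frac{\gamma\omega}\pi\sin\frac{\pi l}\gamma\Big).$$

Its mean is $\sin s$. Its derivatives in $s$ and $l$ are bounded by $2$ and $\pi+1$. So clipping is inactive, and Assumptions 2 and 3 hold with constants independent of $\gamma$.

Start all parameters at zero. At $(0,k\gamma)$ with $k\in\mathbb Z$, the local gradient is $\frac\tau2(1-\omega(-1)^k)$. The local step therefore ends at some $k'\gamma$ with $(-1)^{k'}=\omega$. The shared gradient on the same batch is then $1-\omega(-1)^{k'}=0$.

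By induction and (3), all perturbations, sensitivities and noises vanish. Thus Assumption 4 holds, but $s_i^{(t)}=0$ and $\Delta_s^{(t)}=1$ for every $t$. With one batch and no further hypothesis, no vanishing bound can depend only on the constants in Assumptions 1–4 and the initial data.

### B. Convergence Under Samplewise Smoothness

**Proposition 1.** *Let steps 1 and 2 share one fresh batch. In place of the sampling convention for step 2, assume that every map $l\mapsto\nabla_s^cF_i(s,l;\xi)$ is $L_{sl}$-Lipschitz. Then, under the remaining hypotheses of Theorem 2, (6) holds for all sufficiently large $T$, with a constant that also depends on $L_{sl}$.*

*Proof.* Let $\delta=\gamma_l\|g_l\|_T$, where $g_l$ is the array of local gradients. Then $\delta^2\le\gamma_l^2(\bar\Delta_l+\sigma_l^2)$. A hat will mean evaluation at $\mathbf L^{(t)}$ in place of $\mathbf L^{(t+1)}$, with the same batch.

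The error $\hat z^{(t)}$ is centered given the start of round $t$. Moreover $\|\hat z\|_T\le\sigma_s$ and $\|z-\hat z\|_T\le2L_{sl}\delta$. So Lemma 3 and the variance bound in the shared step hold with $\sigma'=\sigma_s+2L_{sl}\delta$ in place of $\sigma_s$. Let $R'$ be the corresponding value of $R$.

It remains to bound the inner product from Lemma 4 in the shared step. Put $w^{(t)}=h^{(t)}-\gamma_sL_sv$, with $v$ as in that step, and regard $w$ as an array that is constant across nodes. Then

$$\|w-\hat w\|_T\le2L_{sl}\delta,\qquad\|w\|_T\le\bar\Delta_s^{1/2}+L_{sc}R'.$$

The Laplace noise still contributes zero. In the identity $\langle w,z\rangle=\langle w,z-\hat z\rangle+\langle w-\hat w,\hat z\rangle+\langle\hat w,\hat z\rangle$, the last term has mean zero. By Cauchy–Schwarz, (5) therefore holds with $\sigma'$ and $R'$, and with the additional term

$$4\gamma_sL_{sl}\delta\big(\bar\Delta_s^{1/2}+L_{sc}R'+\sigma_s\big)=O\big(\delta^2+\gamma_s^2(\bar\Delta_s+R'^2+\sigma_s^2)\big).$$

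For $\gamma_l,\gamma_s=\Theta(T^{-1/2})$, the new right side is at most twice that of (5), plus

$$O\big((\bar\Delta_l+\bar\Delta_s+\sigma_l^2+\sigma_s^2+R^2)/T\big).$$

The coefficients on the left of (5) have order $T^{-1/2}$, so they absorb the terms in $\bar\Delta_l$ and $\bar\Delta_s$ for large $T$. Dividing as before gives (6). ∎
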